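# The Statistical Price of Label-Dependent Attacks in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive-unlabeled (PU) learning trains a classifier without labeled negatives. Experiments suggest that it combines poorly with adversarial training, whose attacks depend on the label, and well with the label-independent penalty of TRADES. We prove that the two objectives differ statistically, whatever the algorithm. For 0–1 losses and a known class prior, we determine up to constant factors the worst-case minimax excess risk under every bound on a one-sided entropy of the problem. Supervised learning, and PU learning of the TRADES objective, have the rate given by chaining. PU learning of the adversarial risk has only the single-scale rate, even with unlimited unlabeled data. For threshold detectors under $\ell_\infty$ attacks, with a tail parameter $\rho\in(0,1)$ for the features, the two rates are $n^{-1/2}$ and $n^{-1/(2+\rho)}$. A TRADES penalty of weight $\beta\le1$ restores chaining exactly at the scales below $\beta$. We also prove that, for a fixed number of labels, every class of VC or graph dimension $d$ is PU learnable against arbitrary perturbation sets, with excess risk $O\big(\sqrt{(d/n)\log(e+\min\{1/\beta,n/d\})}\big)$. The logarithm is absent in supervised learning. It is necessary for some classes with two or more positive labels, and its necessity for one positive label remains open. Our learners are improper, and we do not address running time.

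**Keywords:** positive-unlabeled learning, adversarial robustness, minimax rates, chaining

## 1 Introduction

In medical screening and fraud detection, confirmed positives and unexamined cases are often much easier to collect than confirmed negatives. PU learning addresses this situation by estimating the loss on negatives from the other two kinds of data. The same applications require robustness to small perturbations of the input.

Each difficulty is statistically mild on its own. With a known class prior, PU learning has estimation-error bounds of the same order as supervised learning [1]. With full labels, every VC class is robustly learnable at the classical rate [2, 3].

Shibazaki, Kawamoto and Kera [4] studied the two difficulties together. They observed that adversarial training [5] can severely damage the accuracy of PU learning. They argued that perturbations should be generated independently of the label, and therefore combined PU learning with TRADES [6]. Their theory compares upper bounds for linear classifiers. It leaves open whether label dependence is an obstacle for every algorithm, and whether PU data can replace full supervision for general classifiers.

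In this study, we answer these questions through minimax rates. We assume a known class prior, use 0–1 losses, and allow the learner to output any classifier. We always compare PU learning with supervised positive-negative (PN) learning of the same objective. Table 1 shows the outcome on one concrete problem. Neither missing negatives nor attacks alone change the rate, but together they change its exponent.

**Table 1** Minimax excess risk for threshold detectors under $\ell_\infty$ attacks, when a feature beyond the first $k$ is present with probability $O(k^{-1/\rho})$ (Corollary 5.8). Here $n$ is the smaller of the two sample sizes.

| Data | Objective | $\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|---|
| PN | clean, TRADES or adversarial | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/(1+\rho)}$ |
| PU | clean or TRADES | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/(1+\rho)}$ |
| PU | adversarial | $n^{-1/(2+\rho)}$ | $n^{-1/3}$ | $n^{-1/(2+\rho)}$ |

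We make three contributions.

- For every bound on a one-sided entropy, we determine the worst-case PN and PU rates up to constants (Theorem 5.3). A gap arises only when the objective includes label-dependent attacks on negatives.
- We determine how much a TRADES penalty of weight $\beta$ helps. On the problem of Table 1 with $\rho\ne1$, PU learning needs a factor of order $\min\{1/\beta,1/\varepsilon\}^{\min\{\rho,1\}}$ more samples than PN learning to reach a small excess risk $\varepsilon$ (Corollary 5.8).
- We give distribution-free PU guarantees for all classes of finite VC or graph dimension and all perturbation sets (Theorem 5.6). With two or more positive labels they are optimal in the worst case, and the adversarial risk costs an extra logarithm.

## 2 Related Work

In this chapter, we review the theory of PU learning and of robust learning, and then identify the techniques on which we build.

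### 2.1 Positive-Unlabeled (PU) Learning

Unbiased PU risk estimation (uPU) is due to du Plessis, Niu and Sugiyama [7]. Niu et al. [1] compared PU and PN learning through Rademacher upper bounds, and [4] extended this comparison to linear TRADES. These analyses rely on uniform convergence of the loss class. PU learning with several positive labels was studied by Xu et al. [8].

### 2.2 Adversarial Training and Robust Learning

Montasser, Hanneke and Srebro [9] showed that uniform convergence of the adversarial loss can fail at VC dimension one, although improper learning remains possible. Montasser [2] obtained sample complexity linear in the VC dimension. Hanneke and Shaeiri [3] obtained the optimal agnostic rate. Attias, Hanneke and Mansour [10] studied the semi-supervised problem. All these learners receive labeled examples of both classes.

### 2.3 Techniques

Building a cover by running a realizable learner on all labelings of an unlabeled sample is an idea of Hopkins et al. [11]. Our weak learner is the binomial bagging of [3], and we analyze votes through margins as in [12]. Paying for variance with a gain in risk is the principle behind offset complexities [13]. Ashkezari and Ben-David [14] combined one-sided covers with chaining in online multiclass learning. Our contribution is to determine how much of this gain PU data can exploit, with matching lower bounds against improper learners.

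## 3 Preliminaries

In this chapter, we define the two sampling protocols and a family of objectives. We assume that all sets and maps that occur are measurable.

### 3.1 Positive-Unlabeled (PU) Learning

Let $\mathcal X$ be the input space and $\mathcal Y=\{0,1,\dots,m\}$ the label space. The label $0$ is negative and the others are positive, so ordinary PU learning has $m=1$. For a distribution $D$ on $\mathcal X\times\mathcal Y$, let $\mu$ be the law of $x$, let $D_{\rm P}$ be the law of $(x,y)$ given $y\ne0$, and let $D_{\rm N}$ be the law of $x$ given $y=0$. The prior $\pi=\Pr(y\ne0)\in(0,1)$ is known.

A PN learner receives independent i.i.d. samples of sizes $n_{\rm P}$ and $n_{\rm N}$ from $D_{\rm P}$ and $D_{\rm N}$. A PU learner receives such samples of sizes $n_{\rm P}$ and $n_{\rm U}$ from $D_{\rm P}$ and $\mu$. In both cases $n$ denotes the smaller size, and we pair the two samples into observations $Z_1,\dots,Z_n$.

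For bounded $f:\mathcal X\times\mathcal Y\to\mathbb R$, write $R(f)=\mathbb E_Df$ and

$$
\varphi_f(Z)=
\begin{cases}
\pi f(x^{\rm P},y^{\rm P})+(1-\pi)f(x^{\rm N},0) & \text{(PN)},\\
\pi f(x^{\rm P},y^{\rm P})-\pi f(x^{\rm P},0)+f(x^{\rm U},0) & \text{(PU)}.
\end{cases}
\tag{1}
$$

Then $\widehat R(f)=\frac1n\sum_l\varphi_f(Z_l)$ is an unbiased estimate of $R(f)$.

### 3.2 Adversarial Training and TRADES

Each input $x$ has a known perturbation set $\mathcal U(x)\subseteq\mathcal X$ containing $x$. A classifier $g$ is *stable* at $x$ if it is constant on $\mathcal U(x)$. Put $s_g(x)=0$ in that case and $s_g(x)=1$ otherwise.

Fix $\beta\in[0,1]$ and $0\le\lambda_{\rm N}\le\lambda_{\rm P}\le1$. Let $\lambda_0=\lambda_{\rm N}$, and let $\lambda_y=\lambda_{\rm P}$ for $y\ne0$. Our loss and risk are

$$
\ell_g(x,y)=\mathbf 1[g(x)\ne y]+s_g(x)\big(\beta+\lambda_y\mathbf 1[g(x)=y]\big),\qquad R(g)=R(\ell_g).
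\tag{2}
$$

The weight $\beta$ multiplies a label-independent term, and $\lambda_y$ multiplies a label-dependent one. There are three main cases.

- **Adversarial risk.** If $\lambda_{\rm P}=\lambda_{\rm N}=1$ and $\beta=0$, the loss is $\sup_{z\in\mathcal U(x)}\mathbf 1[g(z)\ne y]$.
- **TRADES.** If $\lambda_{\rm P}=\lambda_{\rm N}=0$, the loss is the clean error plus $\beta s_g$. This is the 0–1 form of TRADES, and $\beta=0$ gives the clean risk.
- **Attacks on positives only.** This is $\lambda_{\rm P}=1$ and $\lambda_{\rm N}=\beta=0$.

## 4 Robust PU Learning by One-Sided Approximation

In this chapter, we explain what goes wrong when uPU is applied to the adversarial risk, and then define our learner.

### 4.1 uPU with the Adversarial Risk

We say that $g$ *dominates* $h$ at $x$ if $g(x)=h(x)$ and $s_g(x)\le s_h(x)$. Then $\ell_g(x,y)\le\ell_h(x,y)$ for every $y$. A class whose losses have no small two-sided cover may still be dominated, on most inputs, by a short list of classifiers.

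**Issues with the adversarial risk.** Suppose that $g$ dominates $h$ everywhere and is strictly more stable on a region $B$. Suppose also that $B$ contains only positives, which both classifiers label negative. Their adversarial losses then agree almost surely, so the PN estimate of their difference is exactly zero.

The PU estimate subtracts two independent frequencies of $B$. Its noise has order $\sqrt{\mu(B)/n}$, although there is no difference in risk. Under a TRADES penalty, $g$ is better by $\beta\mu(B)$, and this gain can pay for the noise.

### 4.2 Chained Risk Minimization

A *majorant* is a function $f:\mathcal X\times\mathcal Y\to[0,2]$ together with a classifier $g_f$ such that $\ell_{g_f}\le f$. Take finite sets of majorants $\mathcal F_i,\dots,\mathcal F_J$ and positive weights $\eta_{i+1},\dots,\eta_J$. Over all $T\in\{i,\dots,J\}$ and all sequences $f_i,\dots,f_T$ with $f_j\in\mathcal F_j$, minimize

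$$
\widehat R(f_T)+\sum_{j=i+1}^{T}\frac{\eta_j}{n}\sum_{l=1}^n\varphi_{f_j-f_{j-1}}(Z_l)^2 .
\tag{3}
$$

The learner outputs $\widehat g=g_{f_T}$. The sequence may stop at any level, which the analysis uses when a coarse approximation already beats the comparator.

## 5 Theoretical Analysis

In this chapter, we state the entropy theorem, the distribution-free theorem, and the resulting comparison of sample sizes. All proofs are in Appendix A.

**Problem Setting 5.1.** A *problem* consists of $\mathcal X$, $\mathcal U$, a class $\mathcal H$ of classifiers, and a set $\mathcal D$ of distributions with prior $\pi$. Its minimax excess risk under a given protocol is

$$
\mathcal E=\inf_{\widehat g}\ \sup_{D\in\mathcal D}\Big(\mathbb E R(\widehat g)-\inf_{h\in\mathcal H}R(h)\Big).
$$

The learner knows the problem, may be randomized, and may output any classifier.

### 5.1 Preliminaries (Notation and Assumptions)

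Up to constants, the protocol and the objective enter our rates through one number:

$$
b=\begin{cases}
1 & \text{for PN learning, and for PU learning with }\lambda_{\rm N}=0,\\
\beta & \text{for PU learning with }\lambda_{\rm N}>0.
\end{cases}
\tag{4}
$$

The constant $C$ is universal, and $C_m$ depends only on $m$. The constant $c_*>0$ depends only on $\pi$ and $\lambda_{\rm N}$.

**Definition 5.2 (Entropy profile).** Let $u_j=2^{-j}$, and let $1\le k_0\le k_1\le\cdots$ be integers. A problem *has profile* $(k_j)$ if there are sets $\mathcal G_j$ of at most $3^{k_j}$ classifiers with the following property. For all $j\ge0$, $D\in\mathcal D$ and $h\in\mathcal H$, some $g\in\mathcal G_j$ dominates $h$ outside a set of $\mu$-mass at most $u_j$.

**The detector problem.** Let $m=1$, let $\mathcal X$ consist of the real sequences $(x_0,x_1,\dots)$, and let $\mathcal U(x)$ be the closed $\ell_\infty$ ball of radius one. The class consists of the detectors

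$$
h_\theta(x)=\mathbf 1[x_a>\theta_a\text{ for some }a\ge0],\qquad \theta_0=0,\quad\theta_a\in\{0,1,\infty\}.
$$

Given $(k_j)$, the set $\mathcal D$ consists of all distributions with prior $\pi$ such that

$$
\mu\{x:x_a>0\text{ for some }a>k_j\}\le u_j\qquad(j\ge0).
\tag{5}
$$

Thus features of large index are rarely present. Apart from the prior, the labels are unrestricted.

### 5.2 Minimax Excess Risk for Every Entropy Profile

Put $v_j=\min\{1,u_j/b\}$, with $v_j=1$ if $b=0$. Define

$$
r_j=\min\Big\{u_j,\sqrt{\frac{v_jk_j}{n}}\Big\},\qquad
\Psi_n(b)=\sup_{j:\,u_j\ge b}r_j+\sum_{j:\,u_j<b}r_j .
\tag{6}
$$

**Theorem 5.3 (Minimax rate).** *Fix a profile $(k_j)$, an objective (2), and either protocol.*

*(a) Every problem with this profile satisfies $\mathcal E\le C\,\Psi_n(b)$.*

*(b) The detector problem has this profile and satisfies $\mathcal E\ge c_*\Psi_n(b)$. This remains true if the distribution generating the larger sample is revealed to the learner.*

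**Interpretation and implications.** The two extreme cases are

$$
\Psi_n(1)=\sum_{j\ge0}\min\Big\{u_j,\sqrt{\frac{u_jk_j}{n}}\Big\},\qquad
\Psi_n(0)=\sup_{j\ge0}\min\Big\{u_j,\sqrt{\frac{k_j}{n}}\Big\}.
$$

The first is a Dudley sum, here obtained from one-sided approximation alone. The second is what one gets by minimizing the empirical risk over a single cover. It is usually a loose bound, but for PU learning of the adversarial risk no algorithm improves on it in the worst case.

Between these extremes, chaining works exactly at the scales below $\beta$. Since $v_j\le u_j/b$, we also have $\Psi_n(\beta)\le\Psi_{\beta n}(1)$ for $\beta>0$. Hence any fixed positive penalty restores the worst-case supervised rate.

**Auxiliary lemmas.** A majorant $f$ *approximates $h$ outside* $E\subseteq\mathcal X$ if some $t:\mathcal X\to[0,1]$ satisfies

$$
\ell_h(x,y)-f(x,y)=t(x)\big(\beta+\lambda_y\mathbf 1[h(x)=y]\big)\qquad(x\notin E,\ y\in\mathcal Y).
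\tag{7}
$$

If $g$ dominates $h$ outside $E$, then $f=\ell_g$ satisfies (7) with $t=s_h-s_g$.

**Lemma 5.4 (Gain controls variance).** *Let $f$ approximate $h$ outside $E$. Put $\Delta=\ell_h-f$, $\delta=\mu(E)$ and $\gamma=\mathbb E_D[\Delta\mathbf 1_{x\notin E}]\ge0$. Then $R(f)\le R(h)-\gamma+2\delta$. If $b>0$, then also $\mathbb E\varphi_\Delta^2\le36(\gamma+\delta)/b$.*

**Lemma 5.5 (Excess risk of chained risk minimization).** *Suppose that $\log|\mathcal F_j|\le M_j$, where $1\le M_i\le\dots\le M_J$, and that $0<\eta_j\le b/144$ for $i<j\le J$. Suppose that each $\mathcal F_j$ has a member approximating $h$ outside a set of mass $\delta_j$. Then the minimizer of (3) satisfies*

$$
\mathbb ER(\widehat g)-R(h)\le\mathbb E\max_{f\in\mathcal F_i}(R-\widehat R)(f)+2\delta_J+\sum_{j=i+1}^J\Big(\frac{3M_j}{\eta_jn}+\frac{360\,\eta_j(\delta_{j-1}+\delta_j)}{b}\Big).
$$

*When $i=J$, the value $b=0$ is allowed.*

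(The lemmas are proved in Appendices A.2 and A.3, and the theorem in Appendices A.4 and A.5.)

### 5.3 Distribution-Free Excess Risk

The *graph dimension* of $\mathcal H$ is the VC dimension of the functions $(x,y)\mapsto\mathbf 1[h(x)\ne y]$. For $m=1$ it is the VC dimension of $\mathcal H$.

**Theorem 5.6 (Distribution-free rate).** *Let $n\ge d\ge1$, let $\mathcal D$ contain all distributions with prior $\pi$, and put $L=\log(e+\min\{1/b,n/d\})$.*

*(a) For every class of graph dimension $d$, every $\mathcal U$, and either protocol, $\mathcal E\le C_m\sqrt{dL/n}$.*

*(b) For every $m$ and either protocol, some finite problem of graph dimension $d$ has $\mathcal E\ge c_*\sqrt{d/n}$.*

*(c) For PU learning with $m\ge2$ and $\lambda_{\rm N}>0$, some finite problem of graph dimension $d$ has $\mathcal E\ge c_*\sqrt{dL/n}$.*

*The problems in (b) and (c) may depend on the parameters. Both bounds remain true if the distribution generating the larger sample is revealed.*

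**Interpretation and implications.** The TRADES objective, and the risk under attacks on positives only, are PU learnable at the optimal rate $\sqrt{d/n}$. For the adversarial risk with $m\ge2$, the optimal PN rate is $\sqrt{d/n}$ and the optimal PU rate is $\sqrt{d\log(en/d)/n}$.

The binary PN bound for the adversarial risk is already known, in a sharper form [3]. For binary PU learning with $\lambda_{\rm N}>0$, our distribution-free bounds differ by the factor $\sqrt L$.

**Auxiliary lemma.** The covers must now be built from data.

**Lemma 5.7 (Majorants from unlabeled data).** *Let $\mathcal H$ have graph dimension $d\ge1$, and let $j\ge1$. From $11000\,d\,4^j$ independent points of law $\mu$, one can construct a set $\mathcal F_j$ of majorants with the following properties.*

*(a) $\log|\mathcal F_j|\le C_m dj^2$.*

*(b) On $n$ fresh observations, $\mathbb E\max_{f\in\mathcal F_j}(R-\widehat R)(f)\le C_m\sqrt{dj/n}$.*

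*(c) Each $h\in\mathcal H$ is approximated by a member of $\mathcal F_j$ outside a set of expected mass at most $2^{-j}$.*

(The lemma is proved in Appendix A.6, and the theorem in Appendices A.7 and A.8.)

### 5.4 Sample Size Needed for PU Learning to Match Supervised Learning

We now specialize Theorem 5.3 to polynomial tails.

**Corollary 5.8 (The price of missing negatives).** *Consider the detector problem with $k_j=\lceil2^{\rho j}\rceil$, where $\rho>0$. For $n\ge2$ the rates in Table 1 hold. More generally,*

$$
\mathcal E\asymp
\begin{cases}
\min\{n^{-1/(2+\rho)},\,(b^\rho n)^{-1/2}\}, & \rho<1,\\
\min\{n^{-1/(2+\rho)},\,(bn)^{-1/(1+\rho)}\}, & \rho>1.
\end{cases}
$$

*Let $n_{\rm PU}(\varepsilon)$ and $n_{\rm PN}(\varepsilon)$ be the sample sizes needed for $\mathcal E\le\varepsilon$. If $\lambda_{\rm N}>0$, $\rho\ne1$ and $\varepsilon$ is small enough, then*

$$
\boxed{\;n_{\rm PU}(\varepsilon)\asymp n_{\rm PN}(\varepsilon)\cdot\min\{1/\beta,\,1/\varepsilon\}^{\min\{\rho,1\}}\;}
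$$

*The implied constants depend only on $\rho$, $\pi$ and $\lambda_{\rm N}$.*

(The proof is in Appendix A.9.)

For example, let $\rho<1$. Compare a PU learner having $n_{\rm P}$ positives and unlimited unlabeled data with a PN learner having the same positives and $n_{\rm N}\le n_{\rm P}$ negatives. For TRADES the rates meet at $n_{\rm N}\asymp n_{\rm P}$. For the adversarial risk they already meet at $n_{\rm N}\asymp n_{\rm P}^{2/(2+\rho)}$.

## 6 Conclusion

In the worst case, label-dependent attacks on negatives make PU learning polynomially harder than supervised learning. A label-independent penalty of fixed positive weight removes this gap. This gives a justification for the design principle of [4] that does not depend on a training algorithm.

The results have limits. The penalty changes the objective, so it does not evade the lower bound for the adversarial risk itself. We treat 0–1 losses and a known prior, and our learners use exhaustive search. Finally, we have not determined whether the logarithm in Theorem 5.6(a) is necessary when $m=1$.

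## Appendix A Proofs of the Theoretical Results

### A.1 Background (Standard Results)

We use Sauer's lemma, the Chernoff bound, and the following two facts.

**Lemma A.1 (Uniform deviations).** *Let $\mathcal A$ be a finite set of $[0,1]$-valued functions, let $\psi$ be $4$-Lipschitz, and let $w$ be a fixed function with $|w|\le1$. For the empirical mean $\widehat{\mathbb E}$ of $n$ i.i.d. observations,*

$$
\mathbb E\sup_{a\in\operatorname{conv}\mathcal A}(\mathbb E-\widehat{\mathbb E})[w\,\psi(a)]\le C\sqrt{\log(2|\mathcal A|)/n}.
$$

This follows from symmetrization, contraction, the invariance of Rademacher complexity under convex hulls, and Massart's finite-class lemma [15].

**Lemma A.2 (Testing).** *Let an index be uniform on a family of distributions. Every estimator of the index errs with probability at least $1/4$ in each of the following cases.*

*(a) There are two distributions, with KL divergence at most $1/4$.*

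*(b) There are $K\ge4$ distributions, with pairwise KL divergences at most $(\log K)/4$.*

These follow from the inequalities of Pinsker and Fano [16]. We bound KL divergences by $\chi^2$ divergences.

### A.2 Proof of Lemma 5.4

Since $|\Delta|\le2$, we have $R(h)-R(f)\ge\gamma-2\delta$. Since $\Delta\ge0$ outside $E$, we also have $\mathbb E_D\Delta^2\le2\gamma+4\delta$. For PN data, Jensen's inequality gives $\mathbb E\varphi_\Delta^2\le\mathbb E_D\Delta^2$, which suffices.

For PU data, (1) and $\pi D_{\rm P}\le D$ give

$$
\mathbb E\varphi_\Delta^2\le3\,\mathbb E_D\Delta^2+6\,\mathbb E_\mu\Delta(x,0)^2 .
$$

By (7), $\beta\,\mathbb E_\mu[t\mathbf 1_{x\notin E}]\le\gamma$, and $0\le\Delta(x,0)\le(\beta+\lambda_{\rm N})t(x)$ outside $E$. There $\Delta(x,0)^2$ is at most $\beta t(x)$ if $\lambda_{\rm N}=0$, and at most $4t(x)$ in general. In both cases of (4), it follows that $\mathbb E_\mu\Delta(x,0)^2\le4\gamma/b+4\delta$. Hence

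$$
\mathbb E\varphi_\Delta^2\le6\gamma+24\gamma/b+36\delta\le36(\gamma+\delta)/b .\qquad\square
$$

### A.3 Proof of Lemma 5.5

**(i) The objective bounds the risk.** Fix $j>i$, $f\in\mathcal F_j$ and $f'\in\mathcal F_{j-1}$. Write $\varphi=\varphi_{f-f'}$ and $\eta=\eta_j$. Then $|\varphi|\le6$, so $|\eta\varphi|\le1/2$. The inequality $e^{-z-z^2}\le1-z$ for $|z|\le1/2$ gives

$$
\mathbb E\,e^{-\eta\varphi-\eta^2\varphi^2}\le1-\eta\,\mathbb E\varphi\le e^{-\eta\mathbb E\varphi}.
$$

Thus $X_{f,f'}=\mathbb E\varphi-\widehat{\mathbb E}\varphi-\eta\widehat{\mathbb E}\varphi^2$ satisfies $\mathbb E e^{\eta nX_{f,f'}}\le1$. Let $X_j$ be the maximum of zero and all these variables. Jensen's inequality gives

$$
\mathbb EX_j\le\frac{\log(1+e^{2M_j})}{\eta_jn}\le\frac{3M_j}{\eta_jn}.
$$

Now telescope $f_T=f_i+\sum_{j=i+1}^T(f_j-f_{j-1})$. For every sequence, $R(g_{f_T})\le R(f_T)$ is at most the objective (3) plus

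$$
\max_{f\in\mathcal F_i}(R-\widehat R)(f)+\sum_{j=i+1}^JX_j .
$$

**(ii) One sequence has a small objective.** Let $f_j\in\mathcal F_j$ be the given approximations, with gains $\gamma_j$ as in Lemma 5.4. Let $T$ be the first $j$ with $\gamma_j>4\delta_j$, or $T=J$ if there is none. Since $f_j-f_{j-1}=(\ell_h-f_{j-1})-(\ell_h-f_j)$, Lemma 5.4 bounds the expected objective of $f_i,\dots,f_T$ by

$$
R(h)+2\delta_T-\gamma_T+\sum_{j=i+1}^T\frac{72\eta_j}{b}\,(\gamma_{j-1}+\delta_{j-1}+\gamma_j+\delta_j).
$$

For $j<T$ we have $\gamma_j+\delta_j\le5\delta_j$. The coefficient of $\gamma_T$ inside the sum is at most $1/2$. The expected objective is therefore at most

$$
R(h)+(2\delta_T-\gamma_T/2)+\sum_{j=i+1}^J\frac{360\,\eta_j(\delta_{j-1}+\delta_j)}{b}.
$$

The term $2\delta_T-\gamma_T/2$ is negative if $T<J$, and at most $2\delta_J$ otherwise. The minimizer has an objective no larger than that of this sequence, so (i) completes the proof. $\square$

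### A.4 Proof of Theorem 5.3(a)

Let $J+1$ be the first index $j\ge0$ with $\sqrt{v_jk_j/n}>u_j$. It exists because $v_jk_j\ge u_j$. If this index is $0$, then $\Psi_n(b)\ge1$ and the claim is trivial. Otherwise $u_J=2r_{J+1}\le2\Psi_n(b)$, and $r_j=\sqrt{v_jk_j/n}$ for $j\le J$.

Let $i$ be the largest $j\le J$ with $u_j\ge b$. Apply Lemma 5.5 with

$$
\mathcal F_j=\{\ell_g:g\in\mathcal G_j\},\qquad M_j=2k_j,\qquad \eta_j=\frac{b\,r_j}{144\,u_j},\qquad\delta_j\le u_j .
$$

Since $v_i=1$, Lemma A.1 bounds the first term by $C\sqrt{k_i/n}=Cr_i$. For $i<j\le J$ we have $r_j^2=u_jk_j/(bn)$, so the $j$th summand is at most $Cr_j$. The total is at most $C\Psi_n(b)$, for every $D$ and $h$. $\square$

### A.5 Proof of Theorem 5.3(b)

**(i) The profile.** Let $\mathcal G_j$ contain the $3^{k_j}$ detectors with $\theta_a=\infty$ for all $a>k_j$. Given $h$, let $g\in\mathcal G_j$ keep its other thresholds. Consider $x$ with $x_a\le0$ for all $a>k_j$. Then $g(x)=h(x)$.

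If $h\equiv0$ on $\mathcal U(x)$, the same holds for $g$, because $g\le h$. If $h\equiv1$ on $\mathcal U(x)$, lowering every coordinate by one shows that $x_a-1>\theta_a$ for some $a$. This forces $a\le k_j$, so $g\equiv1$ on $\mathcal U(x)$. Thus $g$ dominates $h$ at $x$, and (5) gives the profile.

**(ii) The hard distributions.** We use two constructions.

- Construction I is valid for both protocols and all weights. In it we set $\kappa=1$ and compute $v_j$ and $r_j$ with $b=1$.
- Construction II is for PU learning with $\lambda_{\rm N}>0$. In it we set $\kappa=\lambda_{\rm N}$ and $b=\beta$.

Put $\omega=\min\{\pi,1-\pi\}$ and $c=\kappa^2\omega/150$. If $b>0$, let $j_0=\max\{j:u_j\ge b\}$. Fix finite indices $i\le J$ with either $i=J$ or $i=j_0$.

Block $i$ consists of the coordinates $1,\dots,k_i$. For $i<j\le J$, block $j$ consists of $k_{j-1}+1,\dots,k_j$. Let $d_j\ge0$ be the size of block $j$. For a coordinate $a$ in that block, define

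$$
\nu_a=\frac{cu_j}{d_j},\qquad w_a=\frac{cv_j}{d_j},\qquad
\zeta_a=\min\Big\{\frac{\nu_a}2,\ \frac18\sqrt{\frac{\omega w_a}{n}}\Big\}.
$$

Then $bw_a\le\nu_a\le w_a$ and $\sum_a\nu_a\le2c$. Also $W:=\sum_aw_a\le3c$.

Let $o=(-1,-1,\dots)$, and obtain $p_a$ from $o$ by setting coordinate $a$ to $3/2$. In Construction I let $q_a=p_a$. In Construction II obtain $q_a$ from $o$ by setting coordinate $a$ to $0$.

For signs $\sigma_a\in\{-1,+1\}$, define $D_\sigma$ by the following masses.

| Point | Mass with label 1 | Mass with label 0 |
|---|---|---|
| $q_a$ | $w_a-\iota_{\rm P}\sigma_a\zeta_a$ | $\nu_a+\iota_{\rm N}\sigma_a\zeta_a$ |
| $p_a$, $a\ge1$ (Construction II only) | $\alpha_a$ | $0$ |
| $o$ | $W+\iota_{\rm P}\sum_a\sigma_a\zeta_a$ | the rest of $1-\pi$ |
| $p_0$ | the rest of $\pi$ | $0$ |

In Construction II we use

$$
\chi=\min\{1,\lambda_{\rm P}+\beta\}\ge\kappa,\qquad
\alpha_a=\frac{\beta(w_a+\nu_a)+\kappa\nu_a}{\chi}\le\frac{3\nu_a}{\kappa}.
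$$

The choices $(\iota_{\rm P},\iota_{\rm N})=(1,1)$, $(0,1)$ and $(1,0)$ make $\mu$, $D_{\rm P}$ and $D_{\rm N}$, respectively, independent of $\sigma$. We take the choice that fixes the law of the larger sample. In Construction II this means $\iota_{\rm N}=1$.

The mass outside the two labeled points $(o,0)$ and $(p_0,1)$ is at most $6c+6c/\kappa+3c\le\kappa\omega/10$. Each of these two therefore has mass at least $0.9\,\omega$.

Only $p_a$ has a positive $a$th coordinate, and for $a\ge1$ its mass is at most $3\nu_a/\kappa$ in both constructions. Since $\sum_{a>k_j}\nu_a\le cu_j$, condition (5) holds.

**(iii) Reduction to testing.** We find detectors $h_\sigma$ and signs $\widehat\sigma_a(g)$ such that every classifier $g$ satisfies

$$
R(g)-R(h_\sigma)\ge\kappa\sum_a\zeta_a\mathbf 1[\widehat\sigma_a(g)\ne\sigma_a].
\tag{8}
$$

*Construction I.* Let $h_\sigma$ have $\theta_a=0$ when $\sigma_a=-1$, and $\theta_a=\infty$ for the other $a\ge1$. At every support point it is stable and predicts the heavier label. Since $w_a=\nu_a$, the two masses at $q_a$ differ by at least $\zeta_a$. Thus (8) holds if we put $\widehat\sigma_a=+1$ exactly when $g(q_a)=0$.

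*Construction II.* Put $\widehat\sigma_a=+1$ exactly when $g$ is stable at $q_a$. First suppose that $g\equiv0$ on $\mathcal U(o)$. Since $q_a\in\mathcal U(o)$, the positive mass at $q_a$ is misclassified. Beyond this cost, there are two cases.

- If $g$ is unstable at $q_a$, it pays $\chi\alpha_a+\sigma_a\zeta_a\big(\kappa+\beta(1-\iota_{\rm P})\big)$ at $q_a$.
- If $g$ is stable at $q_a$, it vanishes on the nonempty set $\mathcal U(q_a)\cap\mathcal U(p_a)$. It is then wrong or unstable at $p_a$, and pays at least $\chi\alpha_a$ there.

The threshold $\theta_a=0$ attains the first cost and pays nothing at $p_a$. The thresholds $1$ and $\infty$ are stable at $q_a$ and have losses $\lambda_{\rm P}+\beta$ and $1$ at $p_a$, so one of them attains the second cost.

Let $h_\sigma$ take the cheaper case for each $a$. It has the same loss as $g$ at $o$ and no loss at $p_0$. The two costs differ by at least $\kappa\zeta_a$, and the first is cheaper exactly when $\sigma_a=-1$. This proves (8) for such $g$.

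If $g\not\equiv0$ on $\mathcal U(o)$, then $R(g)\ge0.9\kappa\omega$, whereas $R(h_\sigma)\le0.2\kappa\omega$. Since $\sum_a\zeta_a\le c$, (8) holds again.

**(iv) Information.** Flipping $\sigma_a$ changes the law of the smaller sample only at $q_a$ and $o$. Before normalization, both masses are at least $w_a/2$ and change by $2\zeta_a$. The normalizing constant is at least $\omega$. The KL divergence between the laws of the data is therefore at most

$$
16n\zeta_a^2/(\omega w_a)\le1/4 .
$$

Draw $\sigma$ uniformly and apply Lemma A.2(a) to each sign, conditionally on the others. By (8),

$$
\mathcal E\ge\frac\kappa4\sum_a\zeta_a\ge c_*\sum_{j=i}^Ja_j,\qquad a_j:=\min\Big\{u_j,\sqrt{v_jd_j/n}\Big\}.
\tag{9}
$$

**(v) Summing the scales.** Taking $i=J$ in (9) gives $\mathcal E\ge c_*r_i$ for every $i$. This settles $b=0$.

For $b>0$, take $i=j_0$ and let $J\to\infty$. For $j\ge l\ge j_0$ we have $u_j/u_l\le v_j/v_l\le\min\{1,2^{1-(j-l)}\}$. Since $k_j=\sum_{l=j_0}^jd_l$, subadditivity gives

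$$
r_j\le\sum_{l=j_0}^j\min\Big\{u_j,\sqrt{v_jd_l/n}\Big\}\le\sum_{l=j_0}^j\sqrt{v_j/v_l}\;a_l .
$$

Summing the geometric series yields $\sum_{j\ge j_0}r_j\le5\sum_{l\ge j_0}a_l$. Both terms of (6) are thus at most a constant multiple of $\mathcal E$. $\square$

### A.6 Proof of Lemma 5.7

A *constraint at $x$* is a pair $(A,y)$ with $A\in\{\{x\},\mathcal U(x)\}$ and $y\in\mathcal Y$. A classifier *satisfies* it if it equals $y$ on $A$. Let $c_h(x)$ be $(\mathcal U(x),h(x))$ if $h$ is stable at $x$, and $(\{x\},h(x))$ otherwise.

**(i) A weak learner.** This step is the argument of [3], written for constraints. For each finite set of constraints satisfiable in $\mathcal H$, fix a member of $\mathcal H$ satisfying it. Given a satisfiable list, let $h_I$ be the member fixed for the constraints indexed by $I$. Let $\mathsf A$ output the plurality vote of the $h_I$ over all index sets $I$, with a fixed rule for ties.

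Take a satisfiable list $(A_l,y_l)_{l\le N+1}$. Let $B$ be the set of $l$ for which $\mathsf A$, run without the $l$th constraint, violates it. For $l\in B$, choose $z_l\in A_l$ at which at least half of the $h_I$ with $l\notin I$ differ from $y_l$.

For a uniform $I\subseteq\{1,\dots,N+1\}$, put $S(I)=\{l\in B:h_I(z_l)\ne y_l\}$. Then $\mathbb E|S(I)|\ge|B|/4$. Since $S(I)$ is disjoint from $I$, each possible value $S$ has probability at most $2^{-|S|}$. If $|B|\ge d$, Jensen's inequality and Sauer's lemma give

$$
2^{|B|/4}\le\mathbb E\,2^{|S(I)|}\le(e|B|/d)^d .
$$

Hence $|B|\le25d$. Set $N=1000d$. By exchangeability, if $\mathsf A$ is trained on $N$ i.i.d. constraints satisfied by $h$, it violates a fresh one with probability at most $1/40$.

**(ii) The majorants.** Form $4j$ disjoint blocks of $2N3^j$ sample points. This is possible because $8j3^j\le11\cdot4^j$. The *pool* of a block contains the outputs of $\mathsf A$ on all satisfiable lists obtained by choosing $N$ of its points and one constraint at each. Its size is at most $(4e(m+1)3^j)^N$.

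Choose one voter from each pool. For a constraint violated by a fraction $\tau$ of the voters, put $\psi(A,y)=\min\{1,\max\{0,4\tau-1\}\}$. Define

$$
f(x,y)=(1-\lambda_y)\,\psi(\{x\},y)+\lambda_y\,\psi(\mathcal U(x),y)+\beta\min_{y'}\psi(\mathcal U(x),y').
\tag{10}
$$

Let $g_f$ be the plurality vote of the voters. It satisfies every constraint with $\psi<1$. Replacing $\psi$ in (10) by the indicator that $g_f$ violates the constraint gives $\ell_{g_f}$, so $f$ is a majorant. Let $\mathcal F_j$ contain these majorants for all choices of voters. This proves (a).

At most one $y'$ has $\psi(\mathcal U(x),y')<1$. The minimum in (10) therefore equals $\sum_{y'}\psi(\mathcal U(x),y')-m$. Up to a constant, $\varphi_f$ is then a sum of $O(m)$ terms of the form in Lemma A.1. In each term $\mathcal A$ is indexed by the union of the pools, whose size has logarithm at most $C_mdj$. This proves (b).

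**(iii) Approximation by boosting.** Fix $h$. We choose the voters in order, using extra randomness only in this analysis. Let $V_l(x)$ count the first $l$ voters that violate $c_h(x)$, and put $w_l(x)=3^{\min\{V_l(x),j\}}$.

Accept each point $x$ of block $l+1$ with probability $w_l(x)/3^j\ge3^{-j}$. Fewer than $N$ points are accepted with probability at most $e^{-N/4}\le1/40$. In that event choose any voter from the pool. Otherwise the first $N$ accepted points are i.i.d. with law proportional to $w_l\,d\mu$, and we apply $\mathsf A$ to their constraints $c_h(x)$.

Under that law, the new voter violates $c_h(x)$ with expected probability at most $1/20$. A violation at most triples the weight, so $\mathbb E\int w_{l+1}\,d\mu\le1.1\,\mathbb E\int w_l\,d\mu$. The set $E=\{x:V_{4j}(x)\ge j\}$ therefore satisfies

$$
\mathbb E\,\mu(E)\le1.1^{4j}\,3^{-j}\le2^{-j}.
$$

For $x\notin E$, more than three quarters of the voters satisfy $c_h(x)$. Hence $\psi(\{x\},y)=\mathbf 1[y\ne h(x)]$, and $\psi(\mathcal U(x),y)=1$ for $y\ne h(x)$. Moreover, $\psi(\mathcal U(x),h(x))\le s_h(x)$. So (7) holds with $t(x)=s_h(x)-\psi(\mathcal U(x),h(x))$, which proves (c). $\square$

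### A.7 Proof of Theorem 5.6(a) and (b)

**(i) Upper bound.** Let $J$ be the largest integer with $22000\,d\,4^J\le n$. If $J<1$, the claim is trivial. Otherwise $\sqrt{d/n}\le2^{-J}\le C\sqrt{d/n}$.

Use the first $\lfloor n/2\rfloor$ observations to obtain points of law $\mu$. With PN data, do this by selecting the positive member of each pair with probability $\pi$. Build $\mathcal F_1,\dots,\mathcal F_J$ from these points by Lemma 5.7, reusing them across levels. Minimize (3) on the remaining observations, with

$$
i=\min\{J,\lceil2\log_2(2/b)\rceil\},\qquad \eta_j=\frac b{144}\,2^{3j/4}\sqrt{d/n}.
$$

Here $i=J$ when $b=0$. We have $i\le CL$. For $i<j\le J$ we also have $\eta_j\le b/144$ and $1/b\le2^{j/2}$.

Apply Lemma 5.5 conditionally on the first half, and then average. The bound is linear in the $\delta_j$, so the expected excess risk is at most

$$
C_m\sqrt{di/n}+2\cdot2^{-J}+C_m\sqrt{d/n}\sum_{j>i}j^22^{-j/4}\le C_m\sqrt{dL/n}.
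$$

**(ii) Lower bound.** Use Construction I of Appendix A.5 with $i=J=0$ and $k_0=d$. Restrict the domain to its support, set $\mathcal U(x)=\{x\}$, and take $\mathcal H=\{h_\sigma\}$. This class has graph dimension $d$. Predicting a label outside $\{0,1\}$ never helps, so (8) holds for every $m$. Now (9) gives $\mathcal E\ge c_*\sqrt{d/n}$. $\square$

### A.8 Proof of Theorem 5.6(c)

The construction uses two positive labels to force even an improper classifier to select at most one of $K$ options. Put $\kappa=\lambda_{\rm N}$, $\omega=\min\{\pi,1-\pi\}$, $c=\kappa^2\omega/170$, and

$$
K=\big\lfloor4\min\{1/\beta,(n/d)^{1/4}\}\big\rfloor,\quad w=\frac cd,\quad
\zeta=\frac w{16}\sqrt{\frac{d\log K}{n}},\quad Q=\beta w+\zeta .
$$

Then $K\ge4$ and $L\le5\log K$. Since $K^{3/2}\le8\sqrt{n/d}$, we also have $K\zeta\le w/2$ and $KQ\le5w$.

**(i) The class.** There are three shared points $o_0,o_1,o_2$ and $d$ disjoint groups. Each group has data points $p_a^0,p_a^1,p_a^2$ for $a\in\{1,\dots,K\}$ and $q_\xi$ for $\xi\in\{0,1\}^K$. It also has attack points $z_a^1,z_a^2,z_a^*$.

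The *nominal label* of $p_a^y$ and $o_y$ is $y$, and that of $q_\xi$ is $0$. Let $\mathcal U(o_y)$ consist of all points with nominal label $y$. Let $\mathcal U(z)=\{z\}$ for attack points. Within each group, set

$$
\begin{aligned}
\mathcal U(p_a^1)&=\{p_a^1,z_a^1\}\cup\{z_l^*:l\ge a\}, &
\mathcal U(p_a^0)&=\{p_a^0,z_a^1,z_a^2\},\\
\mathcal U(p_a^2)&=\{p_a^2,z_a^2\}\cup\{z_l^*:l<a\}, &
\mathcal U(q_\xi)&=\{q_\xi\}\cup\{z_a^1:\xi_a=1\}.
\end{aligned}
$$

A hypothesis assigns all nominal labels and chooses an index $\sigma\in\{1,\dots,K\}$ in each group. For $y\in\{1,2\}$, it labels $z_a^y$ by $y$ if $a=\sigma$, and by $0$ otherwise. It labels $z_l^*$ by $1$ if $l\ge\sigma$, and by $2$ otherwise.

For a labeled point in a group, the set of indices $\sigma$ causing an error is, up to complement, empty, a singleton or an initial segment. No two such sets produce all four error patterns. The graph dimension is therefore $d$.

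**(ii) The distributions.** Give $(p_a^y,y)$ mass $Q/(\lambda_y+\beta)$. In a group with index $\sigma$, give $(q_\xi,0)$ and $(q_\xi,1)$ the masses

$$
2^{-K}\cdot2\zeta\,\mathbf 1[\xi_\sigma=0]\qquad\text{and}\qquad2^{-K}\big(w-2\iota\zeta\,\mathbf 1[\xi_\sigma=0]\big).
$$

Put the remaining negative mass on $(o_0,0)$. Divide the remaining positive mass equally between $(o_1,1)$ and $(o_2,2)$.

The choice $\iota=1$ makes $\mu$ independent of the indices, and $\iota=0$ does the same for $D_{\rm P}$. We take the choice that fixes the law of the larger sample. The groups have total mass at most $d(3KQ/\kappa+w+\zeta)\le\kappa\omega/10$. So each $o_y$ has mass at least $0.45\,\omega$.

**(iii) Reduction to testing.** Let $h$ be the hypothesis with the true indices. Then $R(h)\le0.2\kappa\omega$. A classifier $g$ that departs from a nominal label has loss at least $\kappa$ at some $o_y$. Its excess risk is then at least $\kappa\omega/4\ge\kappa d\zeta$.

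Now suppose that $g$ assigns all nominal labels. It has the same clean errors as $h$, so only instability matters. Instability at any $p_a^y$ costs exactly $Q$.

Say that $g$ *selects* $a$ in a group if it is stable at both $p_a^1$ and $p_a^2$. It selects at most one index, because $z_a^*\in\mathcal U(p_a^1)\cap\mathcal U(p_{a'}^2)$ for $a<a'$. Stability at $p_a^0$ excludes stability at each of $p_a^1$ and $p_a^2$. Hence a selected triple costs $Q$, and any other triple costs at least $2Q$.

Selecting $a$ also makes every $q_\xi$ with $\xi_a=1$ unstable. This costs $\beta w/2$ if $a=\sigma$, and at least $\beta w/2+\kappa\zeta/2$ otherwise. The hypothesis $h$ pays exactly $(2K-1)Q+\beta w/2$ per group. Selecting nothing costs at least $Q-\beta w/2\ge\zeta$ more than this.

Thus $g$ is never better than $h$ in a group, and it loses at least $\kappa\zeta/2$ in each group where it does not select the true index.

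**(iv) Information.** Changing one index changes the law of the smaller sample only at the points $q_\xi$ of that group. Before normalization, these masses are at least $2^{-K}w/2$ and change by at most $2^{-K}\cdot2\zeta$. The KL divergence between the laws of the data is at most

$$
\frac{8n\zeta^2}{\omega w}=\frac{c\log K}{32\,\omega}\le\frac{\log K}4 .
$$

Draw the indices independently and uniformly. Estimate each by the selected index when $g$ assigns all nominal labels and selects one, and by $1$ otherwise. By (iii), the excess risk is at least $\kappa\zeta/2$ times the number of wrong estimates. Lemma A.2(b), applied conditionally on the other indices, gives

$$
\mathcal E\ge\kappa d\zeta/8\ge c_*\sqrt{dL/n}.\qquad\square
$$

### A.9 Proof of Corollary 5.8

By Theorem 5.3 it suffices to evaluate (6) with $k_j\asymp u_j^{-\rho}$. Put $\bar u=n^{-1/(2+\rho)}$.

If $b\le\bar u$, the supremum in (6) has order $\bar u$, attained at $u_j\asymp\bar u$. The sum is at most $2b$. Hence $\Psi_n(b)\asymp\bar u$.

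If $b>\bar u$, the supremum has order $(b^\rho n)^{-1/2}$. For $u_j<b$,

$$
r_j\asymp\min\big\{u_j,\ u_j^{(1-\rho)/2}(bn)^{-1/2}\big\}.
$$

The two expressions meet at $u_*=(bn)^{-1/(1+\rho)}<b$. Summing the geometric series on both sides of $u_*$ gives $\Psi_n(b)\asymp(b^\rho n)^{-1/2}$ for $\rho<1$, and $\Psi_n(b)\asymp u_*$ for $\rho>1$. For $\rho=b=1$, there are of order $\log n$ terms of size $n^{-1/2}$, and the others sum to $O(n^{-1/2})$.

This proves the stated rates. Solving them for $n$ with $b=\beta$ and with $b=1$ gives the ratio of sample sizes. $\square$
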